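# How Many Points Does Orthogonal Regression on a Manifold Fit Exactly?

Claude

*Autonomous unpublished manuscript*

## Abstract

On the sphere, a minimizer of $\ell^1$ orthogonal regression fits as many data points exactly as it has degrees of freedom. We determine what replaces this classical fact on a $k$-dimensional submanifold. In the worst case, the number of fitted points is $k$ minus the largest positive index of a shape operator, and this value is attained on every manifold. For independent noisy data, the number fitted by the global minimizer converges in law, and the limit can be non-constant. We give a formula for the limit without any convexity assumption, find its support, and compare it with an explicit sum of Bernoulli variables. This also gives the limiting probability that the minimizer is sharp, the property behind linear convergence of subgradient methods. An $\ell^1$ essential matrix always fits at least three correspondences, and one inequality decides whether it is a five-point solution with probability tending to one.

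## 1 Introduction

Let $y_1,\dots,y_L\in\mathbb R^D$ be unit vectors and let $\mathcal M\subset\mathbb S^{D-1}$ be a manifold of dimension $k$. Anonymous (n.d.) studies *Outlier-Robust Orthogonal Regression* (OR²) through the problem

$$\min_b\quad f(b):=\sum_{i=1}^L|y_i^\top b|\quad\text{s.t.}\quad b\in\mathcal M. \tag{1}$$

Say that $b$ *fits* $y_i$ if $y_i^\top b=0$. That paper gives conditions under which the minimizer fits all inliers, which are assumed noiseless. With noise this is no longer possible, and we ask: **how many points does the minimizer fit?**

The answer links the two approaches that the paper contrasts. The candidates of RANSAC are points of $\mathcal M$ that fit $k$ data points, so the count tells us whether (1) selects one of them. It also tells us whether the minimizer can be *sharp*, meaning that $f$ grows linearly away from it. The paper's linear rate for the Riemannian subgradient method rests on sharpness. Two instances show what is at stake.

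**OR² over the Sphere.** If the data span $\mathbb R^D$, a minimizer over $\mathbb S^{D-1}$ fits $D-1$ independent points (Späth & Watson, 1987; Tsakiris & Vidal, 2018). Thus (1) always selects a minimal-sample solution.

**OR² over the Essential Manifold.** Here $k=5$, and the minimal-sample solutions come from the five-point algorithm (Nistér, 2004). One might expect five fitted correspondences, at least for large $L$. We show that three, four and five can all have positive limiting probability under a single continuous data distribution, and that fewer than three is impossible.

**Contributions.**

- *Worst case*: The guaranteed number of fitted points is exactly $k-\operatorname{ind}(\mathcal M)$, for a curvature index $\operatorname{ind}(\mathcal M)$ (Theorem 1). The Späth–Watson property holds only for unions of great spheres.
- *Limit law*: For independent data we find the limiting distribution of the count, and hence the limiting probability of sharpness (Theorem 3). We determine its support and bound it through the eigenvalues of one $k\times k$ matrix (Theorem 4).
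- *Essential matrices*: We give a necessary and sufficient condition for (1) to return a five-point solution with probability tending to one (Theorem 5).

## 2 Prior Art: Exact Fits in $\ell^1$ Estimation

**Deterministic Results.** It is well known that nonlinear $\ell^1$ fits may interpolate fewer points than they have parameters. Second-order optimality conditions cover this situation (Charalambous, 1979), and they hold strictly after a generic linear perturbation (Drusvyatskiy et al., 2016). Sharpness is the usual hypothesis for fast local convergence (Jittorntrum & Osborne, 1980; Davis et al., 2018). Our lower bound combines a second-order condition with an index count in the manner of Andreotti & Frankel (1959). We know of no earlier formula for the guaranteed count on a given manifold.

**Random Data.** In linear $\ell^1$ regression the count equals the number of parameters. Knight (2008) studies which points are fitted, and Portnoy (2012) combines the exact density of Koenker & Bassett (1978) with a local limit theorem. Poisson limits at scale $1/L$ appear in Knight (n.d.). With a convex quadratic penalty, the count serves as an estimate of degrees of freedom (Li et al., 2007).

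The closest non-convex work is Wang et al. (2026). They use Kac–Rice formulas and a local limit theorem to bound from below the probability that Gaussian phase retrieval has a sharp *spurious* minimum. We treat the *global* minimizer on a general manifold and obtain exact limits. Optimality conditions do not identify this point, because several local minimizers can compete within distance $O(1/L)$ of it.

## 3 Formulation

### 3.1 Set up: Data Model, Assumptions, Notations

**Assumption 1** (Manifold). $\mathcal M$ is a compact smooth submanifold of $\mathbb S^{D-1}$ without boundary, of dimension $k\ge1$, and $\mathcal M=-\mathcal M$.

We keep this assumption throughout. Connectedness is not required, so rotations are covered by adjoining their negatives.

For the probabilistic results, the $y_i$ are independent copies of a random unit vector $y$, for instance a mixture of noisy inliers and outliers. Put $F(b):=\mathbb E|y^\top b|$.

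**Assumption 2** (Data).

1. The only minimizers of $F$ on $\mathcal M$ are $\pm b^\circ$.
2. There is a finite measure $\mu$ on $\mathbb S^{D-1}$ such that, for every continuous compactly supported $\varphi$,
$$\varepsilon^{-1}\,\mathbb E\,\varphi(y^\top b/\varepsilon,\,y)\to\iint\varphi(t,y)\,dt\,\mu(dy)\qquad\text{as }\varepsilon\downarrow0\text{ and }b\to b^\circ\text{ in }\mathcal M.$$
3. For every nonzero $v\in T_{b^\circ}\mathcal M$, the variable $y^\top v$ has no atoms.
4. The Hessian $H$ of $F|_{\mathcal M}$ at $b^\circ$, which exists by Lemma 9, is positive definite.

*Remark 1.* Items 2 and 3 hold if $y$ has a continuous density on the sphere. Then $\mu$ is that density times surface measure on the equator $\{y:y^\top b^\circ=0\}$. They also hold for image correspondences with a continuous density (§A.2).

**Notations.** We write $\Pi_W$ for orthogonal projection onto $W$, and $n_+(Q)$ for the number of positive eigenvalues of $Q$. We identify $T_{b^\circ}\mathcal M$ isometrically with $\mathbb R^k$ and write $a=a(y)$ for the tangential component of $y$. Constants $c,C>0$ may change between lines.

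### 3.2 Sharpness and the Subgradient Method

A minimizer $\hat b$ is *sharp* if $f(b)-f(\hat b)\ge c\min_\pm\|b\pm\hat b\|$ on $\mathcal M$. The Riemannian subgradient method (RSGM) with geometric steps is

$$b_{n+1}=\operatorname{retr}_{b_n}\big(-\alpha_0\beta^n\,\Pi_{T_{b_n}\mathcal M}\,g_n\big),\qquad g_n\in\partial f(b_n),$$

where $\operatorname{retr}$ is a smooth retraction. Near a sharp minimizer it converges linearly, for a suitable fixed $\beta<1$ and $\alpha_0$ proportional to the initial error (Anonymous, n.d., proof of Theorem 4).

## 4 Theoretical Analysis

We first define the relevant quantities (§4.1), then treat arbitrary data (§4.2) and random data (§4.3). All proofs are in the appendices.

### 4.1 Geometric Quantities

For $b\in\mathcal M$ and $g\perp T_b\mathcal M$, define a quadratic form on $T_b\mathcal M$ by

$$Q_g(v):=\langle g,b''(0)\rangle,$$

where $b(t)$ is any curve in $\mathcal M$ with $b(0)=b$ and $b'(0)=v$. Since $\mathcal M$ lies in the sphere,

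$$Q_g=Q_\nu-\langle g,b\rangle I,\qquad \nu:=g-\langle g,b\rangle b. \tag{2}$$

Here $Q_\nu$ is the shape operator of $\mathcal M$ inside the sphere. Set

$$\operatorname{ind}(\mathcal M):=\max\{n_+(Q_\nu):\ b\in\mathcal M,\ \nu\perp T_b\mathcal M,\ \nu\perp b\}.$$

For random data, the gradient $g^\circ:=\mathbb E[\operatorname{sign}(y^\top b^\circ)y]$ is orthogonal to $T_{b^\circ}\mathcal M$. Lemma 9 splits the Hessian as

$$H=K+Q,\qquad K:=2\int aa^\top d\mu,\qquad Q:=Q_{g^\circ}.$$

Let $q_1,\dots,q_k\le1$ be the eigenvalues of $H^{-1}Q$, and let $q_i^+:=\max(q_i,0)$.

*Remark 2.* The term $K$ arises from averaging the kinks of the absolute values. The term $Q$ is the curvature that $f/L$ has between kinks, and it can be indefinite.

Finally we describe $f$ at scale $1/L$. As in Knight (1998), we separate the linear part of an absolute value from the remainder

$$\rho(t,x):=|t+x|-|t|-\operatorname{sign}(t)x.$$

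This function is nonnegative and 2-Lipschitz in $x$. It vanishes for $|t|\ge|x|$, and $\int\rho(t,x)\,dt=x^2$. Let $\mathcal P$ be a Poisson process with intensity $dt\otimes\mu$, and set

$$Z(u):=\tfrac12u^\top Qu+\sum_{(t,y)\in\mathcal P}\rho(t,a^\top u),\qquad u\in\mathbb R^k. \tag{3}$$

For a matrix $A$ with rows $a_1^\top,\dots,a_j^\top$, define

$$\Delta_Q(A):=\det(AA^\top)\det(Q|_{\ker A}),$$

$$\gamma_Q(A):=\mathbb P\big(Z(u)+\|Au\|_1-s^\top Au\ge0\ \text{ for all }u\big),$$

where $s$ is uniform on $[-1,1]^j$ and independent of $\mathcal P$. Empty determinants equal one, and a form on the zero space counts as positive definite. The factor $\gamma_Q(A)$ is the probability that a stationary point fitting these $j$ data points beats all its competitors.

### 4.2 Guarantees for Arbitrary Data

**Theorem 1.**

*(a) Every local minimizer of (1) fits either all the data or at least $k-\operatorname{ind}(\mathcal M)$ linearly independent data points.*

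*(b) For every $\mathcal M$ there is a smooth positive density, satisfying Assumption 2, with the following property. For each $j$ with $k-\operatorname{ind}(\mathcal M)\le j\le k$, the probability that the global minimizer fits exactly $j$ points has a positive limit as $L\to\infty$.*

Since $Q_{-\nu}=-Q_\nu$, the index is zero exactly when $\mathcal M$ is totally geodesic. Hence only unions of great spheres guarantee $k$ fitted points. The guaranteed count is 3 for the essential manifold and 1 for $\mathbb{SO}(3)$ (§A.2). A deficit has an algorithmic cost.

**Proposition 2.** *Suppose a minimizer $\hat b$ fits fewer than $k$ points. Then it is not sharp. Moreover, for every $\beta\in(0,1)$ and $C>0$ there are starting points $b_0$ arbitrarily close to $\hat b$ from which RSGM fails to converge to $\pm\hat b$ for every $\alpha_0\le C\|b_0-\hat b\|$.*

### 4.3 The Limit Law for Random Data

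**Theorem 3.** *Under Assumption 2, the following holds with probability tending to one as $L\to\infty$. The minimizer of (1) is unique up to sign, it fits $J_L\le k$ points, and it is sharp if and only if $J_L=k$. Moreover, for $0\le j\le k$,*

$$\lim_{L\to\infty}\mathbb P(J_L=j)=p_j:=\frac{2^j}{j!\,\det H}\int\Delta_Q(A)\,\gamma_Q(A)\ \mu(dy_1)\cdots\mu(dy_j), \tag{4}$$

*where $A$ has rows $a(y_1)^\top,\dots,a(y_j)^\top$.*

In particular $p_k$ is the limiting probability of sharpness. The next theorem extracts information from (4) without computing $\gamma_Q$.

**Theorem 4.** *Under Assumption 2, let $J$ have the law $(p_j)$, and put $\Psi(\zeta):=\prod_{i=1}^k(1-q_i^++q_i^+\zeta)$.*

*(a) $p_j>0$ if and only if the set $\{A:\operatorname{rank}A=j,\ Q|_{\ker A}\succ0\}$ has positive $\mu^{\otimes j}$-measure. If $y$ has a positive continuous density on the sphere, the support of $J$ is $\{k-n_+(Q),\dots,k\}$.*

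*(b) $\mathbb E\zeta^{k-J}\ge\Psi(\zeta)$ for $0\le\zeta\le1$, and $\mathbb E\zeta^{k-J}\le\Psi(\zeta)$ for $\zeta\ge1$. Consequently*

$$p_k\ge\prod_i(1-q_i^+),\qquad \mathbb E(k-J)\le\sum_iq_i^+.$$

*(c) If $Q$ is semidefinite, equality holds in (b). Then $k-J$ has the law of a sum of independent Bernoulli variables with means $q_i^+$.*

*Remark 3.* Let $\nu$ be the component of $g^\circ$ orthogonal to $b^\circ$. For a positive continuous density, (2) and part (a) give a threshold: $p_k=1$ if $\lambda_{\max}(Q_\nu)\le F(b^\circ)$, and $0<p_k<1$ otherwise. If the data law is symmetric under reflection in $(b^\circ)^\perp$, then $\nu=0$. A persistent deficit therefore needs both curvature and asymmetric data.

**Example 1.** Let $\mathcal M=\{b\in\mathbb S^{D-1}:|b^\top e|=\cos\alpha\}$, with $e$ a unit vector and $0<\alpha<\pi/2$. This models a hyperplane of known inclination. For every $p\in(0,1]$, some elliptical data distribution gives $J\sim\operatorname{Binomial}(D-2,p)$ (§A.1). Sharpness can thus have any prescribed positive limiting probability.

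## 5 Application: Robust Essential Matrix Estimation

The essential manifold $\mathcal M_E$ is the orbit of $\operatorname{diag}(1,1,0)/\sqrt2$ under left and right rotations. A correspondence $(z,z')\in\mathbb S^2\times\mathbb S^2$ gives the data point $y=zz'^\top$. After rotating the two camera frames we may assume (§A.2) that

$$b^\circ=\operatorname{diag}(1,1,0)/\sqrt2,\qquad g^\circ=\mathbb E\big[\operatorname{sign}(z^\top b^\circ z')\,zz'^\top\big]=\operatorname{diag}(g_1,g_2,g_3).$$

**Theorem 5.**

*(a) For any $L\ge3$ correspondences, every local minimizer over $\mathcal M_E$ fits at least three.*

*(b) Let $(z,z')$ have a positive continuous density satisfying items 1 and 4 of Assumption 2. Then Theorem 3 applies, $p_5>0$, and*

$$p_5=1\iff|g_3|\le\min(g_1,g_2).$$

*(c) For some such density, $p_3$, $p_4$ and $p_5$ are all positive.*

When the inequality in (b) fails, even an exhaustive search over five-point solutions misses the minimizer of (1) with non-vanishing probability. On $\mathcal M_E$ we have $\operatorname{tr}Q=-5F(b^\circ)<0$, so every persistent deficit comes from an indefinite $Q$. This application needs the non-convex case of Theorem 3.

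## 6 Conclusion and Discussion

The number of points fitted by OR² is governed by the second fundamental form. Its largest positive index gives the worst case, and its value along the population gradient determines whether a deficit survives in large samples.

The limit theorem keeps $\mathcal M$ and the data distribution fixed and gives no rate. For indefinite $Q$, formula (4) is an integral over a Poisson model, and we have closed-form bounds but no closed form. We also do not know whether Theorem 4(b) improves to stochastic domination in general.

## A More on Examples

This appendix uses Theorems 1(a), 3 and 4, which are proved in Appendix B. Let $\theta\in[0,\pi/2]$ be the angle between $b$ and $\pm b^\circ$. If $g\perp T_{b^\circ}\mathcal M$, then Taylor expansion near $\pm b^\circ$ and compactness give

$$|g^\top b|\ge g^\top b^\circ-C\sin^2\theta\qquad(b\in\mathcal M). \tag{5}$$

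### A.1 Elliptical Data

*Proof of Theorem 1(b).* Choose $b^\circ$ and $\nu$ attaining the index. Scale $\nu$ so that all positive eigenvalues of $Q_\nu$ exceed one. For $\kappa>0$ put

$$g=b^\circ+\nu,\qquad S=gg^\top+\kappa(I-b^\circ b^{\circ\top})\succ0.$$

Give $y$ the density proportional to $(y^\top S^{-1}y)^{-(D+1)/2}$. Computing $\mathbb E|X^\top b|$ for $X\sim\mathcal N(0,S)$ in polar coordinates shows that

$$F(b)=c_0\sqrt{b^\top Sb}=c_0\sqrt{(g^\top b)^2+\kappa\sin^2\theta}$$

for a constant $c_0>0$. Hence $g^\circ=c_0g$, $Q=c_0(Q_\nu-I)$ and $H=Q+c_0\kappa I$. By (5), Assumption 2 holds for large $\kappa$. Since $n_+(Q)=\operatorname{ind}(\mathcal M)$, Theorem 4(a) concludes the proof. ∎

For Example 1, write $b^\circ=\cos\alpha\,e+\sin\alpha\,n$ with $n\perp e$. Use the same density with $\nu=\tau\tan\alpha\,(\sin\alpha\,e-\cos\alpha\,n)$ and $\tau\ge1$. Then $Q_\nu=\tau I$. For $b=\cos\alpha\,e+\sin\alpha\,n'$,

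$$g^\top b=1+(\tau-1)\sin^2\alpha\,(1-n^\top n')\ge1.$$

So Assumption 2 holds for every $\kappa>0$, and Theorem 4(c) gives the binomial law with $p=\kappa/(\kappa+\tau-1)$.

### A.2 Rotations and Essential Matrices

For rotations it suffices to work at the identity. There $\nu$ is symmetric and traceless, and may be taken diagonal. Along $e^{t\Omega}$, the form $Q_\nu$ is a positive multiple of $\nu_3\Omega_{12}^2+\nu_2\Omega_{13}^2+\nu_1\Omega_{23}^2$. The index is therefore 2.

*Proof of Theorem 5.* **(a)** Let $E=\operatorname{diag}(1,1,0)$. Differentiating $e^{t\Omega}Ee^{-t\Omega'}$, with $\Omega,\Omega'$ skew, gives the tangent vectors

$$v=\begin{pmatrix}0&\omega&x_1\\-\omega&0&x_2\\x_1'&x_2'&0\end{pmatrix},\qquad \omega=\Omega_{12}-\Omega'_{12},\quad x_i=-\Omega'_{i3},\quad x_i'=-\Omega_{i3}.$$

A matrix $g$ orthogonal to these consists of a symmetric $2\times2$ block and a $(3,3)$ entry. A common rotation about $e_3$ fixes $E$ and makes $g$ diagonal. Pairing $g$ with the second derivative $\Omega^2E-2\Omega E\Omega'+E\Omega'^2$ gives, up to a positive factor,

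$$Q_g(v)=-(g_1+g_2)\omega^2-\sum_{i=1}^2\big[g_i(x_i^2+x_i'^2)-2g_3x_ix_i'\big]. \tag{6}$$

For $g\perp E$ we have $g_2=-g_1$, and the eigenvalues are proportional to $0,\ \pm(g_1+g_3),\ \pm(g_1-g_3)$. Thus $\operatorname{ind}(\mathcal M_E)=2$, and Theorem 1(a) applies.

**(b)** Item 3 of Assumption 2 holds because $z^\top vz'$ is a non-constant analytic function on $\mathbb S^2\times\mathbb S^2$.

For item 2, use polar angles $\alpha,\alpha'$ and azimuths $\phi,\phi'$, and put $\lambda=\sin\alpha\sin\alpha'/\sqrt2$. The residual at $b^\circ$ is $r=\lambda\cos(\phi-\phi')$, and the area element is $\sqrt2\lambda\,d\alpha\,d\alpha'\,d\phi\,d\phi'$. If $P$ is the density, then

$$\varepsilon^{-1}\lambda\int\varphi(r/\varepsilon,y)\,P\,d\phi'$$

is uniformly bounded. For $\lambda>0$ it converges to the sum of $P\int\varphi(t,y)\,dt$ over $\phi'=\phi\pm\pi/2$. Dominated convergence gives item 2 for $b=b^\circ$. For $b\to b^\circ$, write $b=Ub^\circ V^\top$ with rotations $U,V\to I$, change variables, and use uniform continuity.

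The support of $\mu$ consists of all correspondences with $r=0$. These span $E^\perp$, since up to scale they include $e_ie_j^\top$ for $i\ne j$, $e_3e_3^\top$, and $(e_1+e_2)(e_1-e_2)^\top$. Hence $p_5>0$ by Theorem 4(a).

By (6), $Q\preceq0$ exactly when $|g_3|\le\min(g_1,g_2)$. In that case $p_5=1$.

Otherwise $Q(v)>0$ on a nonempty open set of tangent vectors. Given $v$, set $z'=(E^\top z)\times(v^\top z)$, so that $zz'^\top$ is orthogonal to both $E$ and $v$. The five tangential components of $zz'^\top$ are cubic polynomials in $z$, with coefficients linear in $v$. For $v=e_1e_3^\top+e_3e_1^\top$ they are, up to nonzero factors,

$$z_1^3+z_1z_2^2,\quad z_1z_2z_3,\quad z_2^2z_3,\quad z_1z_2z_3,\quad z_1^2z_3.$$

These have rank four, so the rank is four for all $v$ outside a proper algebraic set. Choose such a $v$ with $Q(v)>0$. Then four correspondences in $\operatorname{supp}\mu$ give $\ker A=\langle v\rangle$. The condition in Theorem 4(a) is open, so $p_4>0$.

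**(c)** After normalization, the correspondences

$$\big((1,0,0),(0,1,-1)\big),\qquad\big((0,1,1),(-1,0,0)\big),\qquad\big((1,1,1),(-1,1,-1)\big)$$

are fitted by $b^\circ$. They give $\ker A=V:=\{x=x',\ \omega=x_1\}$. For $g=\operatorname{diag}(\frac14,0,1)$, the form (6) equals $\frac54x_1^2+2x_2^2$ on $V$. It remains to build a density with nearly this gradient.

Let $P_0$ be a positive continuous density that is invariant under applying $\operatorname{diag}(\pm1,\pm1,1)$ to both vectors. Its gradient $g^0$ at $b^\circ$ is diagonal. Concentrate $P_0$ near $z=z'\propto(\pm\frac12,0,1)$, enough that $Q_{g^0}|_V\succ0$. By (5) its loss satisfies

$$F_0(b)\ge|\langle g^0,b\rangle|\ge F_0(b^\circ)-C\sin^2\theta.$$

Next add noisy inliers with unnormalized density $P_\varepsilon=\varepsilon^{-1}(1-|r|/\varepsilon)_+$. Their loss has $F_\varepsilon(b^\circ)=O(\varepsilon)$. The density is invariant under every pair of orthogonal maps fixing $E$, and the only matrices fixed by all these pairs are multiples of $E$. So the gradient of $F_\varepsilon$ at $b^\circ$ is $F_\varepsilon(b^\circ)b^\circ$, and for $h\perp b^\circ$,

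$$F_\varepsilon(b^\circ+h)-F_\varepsilon(b^\circ)=\int\rho(r,\langle y,h\rangle)\,P_\varepsilon .$$

Item 2 for the uniform density, together with the spanning property, gives $\int\rho(r,\langle y,h\rangle)\ge c\|h\|^2$ for small $h$. When $\|h\|\le\varepsilon/2$, we have $P_\varepsilon\ge1/(2\varepsilon)$ wherever $\rho\neq0$, so the last display is at least $c\|h\|^2/\varepsilon$. By convexity it is at least $c\min(\|h\|^2,\|h\|)$ for all $h\perp b^\circ$, with $c$ independent of small $\varepsilon$. Writing $b=\pm\cos\theta\,(b^\circ+h)$ with $\|h\|=\tan\theta$ yields

$$F_\varepsilon(b)-F_\varepsilon(b^\circ)\ge(c-O(\varepsilon))\sin^2\theta.$$

Now normalize $P_0+\Lambda P_\varepsilon$, taking first $\Lambda$ large and then $\varepsilon$ small. The loss grows quadratically away from $\pm b^\circ$, which gives items 1 and 4. Its gradient is proportional to $g^0+O(\Lambda\varepsilon)b^\circ$, so $Q|_V\succ0$ and $p_3>0$. The proof of (b) gives $p_4,p_5>0$. ∎

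## B Proofs

### B.1 Proofs for Arbitrary Data

Let $\hat b$ be a local minimizer. Let $W$ be the span of the points it fits, and let $\ell:=\sum_i\operatorname{sign}(y_i^\top\hat b)y_i$, with $\operatorname{sign}(0)=0$. Near $\hat b$,

$$f(b)=\ell^\top b+\sum_{i\text{ fitted}}|y_i^\top b|. \tag{7}$$

*Proof of Theorem 1(a).* Suppose $f(\hat b)>0$, and put $\ell'=\ell-\frac12f(\hat b)\hat b$. Then $\ell'^\top\hat b>0$. On the sphere, $-\hat b^\top b$ is uniquely minimized at $\hat b$. So by (7), $\hat b$ is the unique minimizer of $\ell'^\top b$ on $U\cap W^\perp$, for some compact neighborhood $U$ of $\hat b$ in $\mathcal M$.

Let $b_n$ minimize $\ell'^\top b+n\|\Pi_Wb\|^2$ over $U$. Then $b_n\to\hat b$, so $b_n$ is interior for large $n$. The gradient $g=\ell'+2n\Pi_Wb_n$ is therefore orthogonal to $T_{b_n}\mathcal M$, and $\langle g,b_n\rangle\ge\ell'^\top b_n>0$.

Take $v\in T_{b_n}\mathcal M\cap W^\perp$. The second derivative of the penalized objective along a curve with velocity $v$ is $Q_g(v)$, so $Q_g(v)\ge0$. By (2), $Q_\nu$ is positive definite on this subspace, whose dimension is at least $k-\dim W$. Hence $k-\dim W\le\operatorname{ind}(\mathcal M)$. ∎

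*Proof of Proposition 2.* Choose a unit vector $v\in T_{\hat b}\mathcal M\cap W^\perp$ and a curve $b(t)$ through $\hat b$ with velocity $v$. By (7), $f(b(t))=f(\hat b)+t\ell^\top v+O(t^2)$. Minimality forces $\ell^\top v=0$, so $\hat b$ is not sharp.

Start RSGM at $b(\eta)$. The step sizes sum to $O(\eta)$, so all iterates stay within $O(\eta)$ of $\hat b$. Every subgradient there lies in $\ell+W$ and is orthogonal to $v$. Thus

$$v^\top\Pi_{T_{b_n}\mathcal M}\,g_n=(\Pi_{T_{b_n}\mathcal M}v-v)^\top g_n=O(\eta).$$

A step of size $\alpha$ changes $v^\top b_n$ by $O(\alpha\eta+\alpha^2)$, so the total change is $O(\eta^2)$. But $v^\top b_0=\eta+O(\eta^2)$, while $v^\top\hat b=0$. ∎

### B.2 The Poisson Model

In this subsection $Q$ is *any* symmetric matrix with $H:=K+Q\succ0$. Put

$$m_j(Q):=\frac{2^j}{j!}\int\Delta_Q\,\gamma_Q\,d\mu^{\otimes j}.$$

Almost surely $Z(u)=\frac12u^\top Qu$ near zero. Hence $\gamma_Q(A)=0$ unless $Q|_{\ker A}\succeq0$, and the integrand is nonnegative.

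**Lemma 6** (Growth). *Almost surely, $Z(u)=\frac12u^\top Hu+o(\|u\|^2)$ as $\|u\|\to\infty$.*

*Proof.* We have $\mathbb EZ(u)=\frac12u^\top Hu$. The contraction principle (Ledoux & Talagrand, 1991, Theorem 4.12) states that

$$\mathbb E\sup_x\Big|\sum_i\epsilon_i\varphi_i(x_i)\Big|\le2\,\mathbb E\sup_x\Big|\sum_i\epsilon_ix_i\Big|$$

for independent random signs $\epsilon_i$ and 1-Lipschitz functions with $\varphi_i(0)=0$, where $x$ ranges over any bounded set.

Symmetrize with an independent copy of $\mathcal P$. This attaches independent signs to the points of the superposition. Only points with $|t|\le R$ contribute on $\|u\|\le R$, so

$$\mathbb E\sup_{\|u\|\le R}|Z-\mathbb EZ|\le4R\,\mathbb E\Big\|\sum_{|t|\le R}\epsilon\,a\Big\|\le CR^{3/2}. \tag{8}$$

Markov's inequality on dyadic shells gives

$$\mathbb P\big(|Z(u)-\mathbb EZ(u)|>\eta\|u\|^2\text{ for some }\|u\|\ge R\big)\le\frac{C}{\eta\sqrt R}. \tag{9}$$

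Let $R\to\infty$ for each rational $\eta>0$. ∎

For $w\in\mathbb R^k$, consider a minimizer $u$ of $Z(u)-w^\top u$. Call $(t,y)\in\mathcal P$ *active* if $t+a^\top u=0$, and let $A$ collect the $j$ active rows. Near $u$, the function $Z$ is a quadratic $\varphi$ with Hessian $Q$ plus the active terms $|t_i+a_i^\top u|$. Hence

$$w=\nabla\varphi(u)+A^\top s\quad\text{for some }s\in[-1,1]^j. \tag{10}$$

Call the minimizer *regular* if it is unique, $\operatorname{rank}A=j$, $\|s\|_\infty<1$ and $Q|_{\ker A}\succ0$. Write $u(w)$ for it, and $J(w)$ for $j$.

**Lemma 7** (Mass identity). *For almost every $(\mathcal P,w)$ the minimizer is regular. For every ball $B$,*

$$\mathbb E\int\mathbf 1\{u(w)\in B,\ J(w)=j\}\,dw=\operatorname{vol}(B)\,m_j(Q),\qquad\text{and}\qquad\sum_{j=0}^km_j(Q)=\det H.$$

*Proof.* **Regularity.** Every minimizer is a subgradient at $w$ of the finite convex function $\sup_u(w^\top u-Z(u))$. So the minimizer is unique for almost every $w$.

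The Mecke formula (Last & Penrose, 2017, Theorem 4.4) expresses an expected sum over tuples of distinct points of $\mathcal P$ as an integral, against the intensity, over points added to $\mathcal P$. If the rows of $A$ are dependent, then $t+Au=0$ is solvable only for a null set of $t\in\mathbb R^j$. Thus, almost surely, all active sets have independent rows.

The hyperplanes $t+a^\top u=0$ cut $\mathbb R^k$ into countably many faces. On a face, (10) is an affine map $(u,s)\mapsto w$ between $k$-dimensional spaces. Splitting $\mathbb R^k$ into $\ker A$ and its orthogonal complement shows that its Jacobian is

$$|\det(Q|_{\ker A})|\,\sqrt{\det(AA^\top)}. \tag{11}$$

Singular maps have null image, and so does the set $\|s\|_\infty=1$. Since minimality gives $Q|_{\ker A}\succeq0$, regularity follows.

**The first identity.** Change variables by (10) on each face. Apply the Mecke formula to the active points, dividing by $j!$ for their order. By the coarea formula, integrating over $t\in\mathbb R^j$ and over $\{u:Au=-t\}$ equals $\sqrt{\det(AA^\top)}$ times integrating over $u\in\mathbb R^k$. Together with (11), this produces $|\Delta_Q(A)|$.

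For fixed $(u,s,A)$, the point $u$ is a global minimizer exactly when

$$\tfrac12h^\top Qh+\sum_{(t,y)\in\mathcal P}\rho(t+a^\top u,\,a^\top h)+\|Ah\|_1-s^\top Ah\ge0\quad\text{for all }h,$$

where $\mathcal P$ now holds the remaining points. The shear $t\mapsto t+a^\top u$ preserves $dt\otimes\mu$. So the probability of this event, integrated over $s$, is $2^j\gamma_Q(A)$ for every $u$. This proves the first identity.

**Total mass.** Let $B$ be the open unit ball. Applying the first identity to $nB$ gives

$$\operatorname{vol}(B)\sum_jm_j(Q)=\int\mathbb P\big(u(nw)\in nB\big)\,dw.$$

By Lemma 6, $u(nw)/n\to H^{-1}w$ almost surely.

Let $N_n$ count the points of $\mathcal P$ with $|t|\le n$. On $nB$, the function $Z$ has Lipschitz constant at most $n\|Q\|+2N_n$. So $u(nw)\in nB$ forces $\|w\|\le\|Q\|+2N_n/n$. Poisson moment bounds therefore dominate the integrand by $C(1+\|w\|)^{-k-1}$, uniformly in $n\ge1$. The integral converges to $\operatorname{vol}(HB)=\det H\cdot\operatorname{vol}(B)$. ∎

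**Lemma 8** (Stability). *On a closed ball, let $\Phi_n=\varphi_n+\sum_{i=1}^m|r_{n,i}|$. Suppose that, in $C^2$, $\varphi_n$ converges to a quadratic with Hessian $Q$ and each $r_{n,i}$ converges to an affine function. Suppose the limit has a regular interior minimizer $u$ with $j$ active terms. Then for large $n$, $\Phi_n$ has a unique minimizer. It tends to $u$, has the same active terms, and is sharp if $j=k$.*

*Proof.* Any minimizers $u_n$ converge to $u$. Near $u$, absorb the inactive terms into $\varphi_n$. Stationarity gives

$$\nabla\varphi_n(u_n)+\sum_is_{n,i}\nabla r_{n,i}(u_n)=0,\qquad s_n\in[-1,1]^j,$$

with $|s_{n,i}|=1$ unless $r_{n,i}(u_n)=0$. Full rank gives $s_n\to s$. Since $\|s\|_\infty<1$, all $j$ terms are eventually active.

Since $Q|_{\ker A}\succ0$, there is $T>0$ with $Q+2TA^\top A\succ0$. On a fixed small ball around $u$ and for large $n$,

$$\Phi_n\ge\varphi_n+\sum_i\big(s_{n,i}r_{n,i}+Tr_{n,i}^2\big),$$

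with equality at $u_n$. The right side is strictly convex there and stationary at $u_n$, which proves uniqueness.

Finally, let $A_n$ have rows $\nabla r_{n,i}(u_n)^\top$. Then

$$\Phi_n(u_n+h)-\Phi_n(u_n)\ge(1-\|s_n\|_\infty)\|A_nh\|_1-O(\|h\|^2).$$

This is linear growth when $j=k$. ∎

### B.3 Proof of the Limit Law

Fix a small smooth chart $\psi$ of $\mathcal M$ with $\psi(0)=b^\circ$. Choose it 2-Lipschitz, with bounded derivatives, and with $D\psi(0)$ equal to our identification of the tangent space. Item 2 of Assumption 2 gives

$$\mathbb P(|y^\top\psi(\theta)|\le\varepsilon)\le C\varepsilon\qquad\text{for all }\varepsilon>0\text{ and small }\theta\in\mathbb R^k. \tag{12}$$

Hence $G:=F\circ\psi$ is differentiable, with $\nabla G(\theta)=D\psi(\theta)^\top\mathbb E[\operatorname{sign}(y^\top\psi(\theta))y]$.

**Lemma 9** (Expansion). *With $H=K+Q$, as $(\theta,h)\to0$,*

$$G(\theta+h)-G(\theta)-\nabla G(\theta)^\top h=\tfrac12h^\top Hh+o(\|h\|^2).$$

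*Consequently $\nabla G(\theta)=H\theta+o(\|\theta\|)$.*

*Proof.* Put $r=y^\top\psi(\theta)$ and $d=\psi(\theta+h)-\psi(\theta)$. The left side equals

$$\big\langle\mathbb E[\operatorname{sign}(r)y],\ d-D\psi(\theta)h\big\rangle+\mathbb E\rho(r,y^\top d).$$

The first term is $\frac12h^\top Qh+o(\|h\|^2)$ by dominated convergence.

For the second, put $\varepsilon=\|h\|$ and pass to a subsequence with $h/\varepsilon\to e$. By homogeneity of $\rho$ and (12), the term is $\varepsilon\,\mathbb E\rho(r/\varepsilon,a^\top e)+o(\varepsilon^2)$. The function $\rho(t,a^\top e)$ is bounded, compactly supported and continuous off $\{t=0\}$. So item 2 applies to it and gives $\varepsilon^2\int(a^\top e)^2d\mu+o(\varepsilon^2)$, as required.

For the last claim, take $\|h\|=\|\theta\|$ and compare with the expansion at $0$, where $\nabla G(0)=0$. ∎

The next lemma is the triangular-array form of the theorem of Stone (1965).

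**Lemma 10** (Local limit). *Let uniformly bounded random vectors $\xi_n\in\mathbb R^k$ converge in law to $\xi$, where $v^\top\xi$ has no atoms for any $v\ne0$. Let $S_n$ be a sum of $n$ independent copies of $\xi_n$. Let $\phi$ be the centered Gaussian density with the covariance of $\xi$. For every continuous compactly supported $h$,*

$$\sup_z\Big|n^{k/2}\,\mathbb Eh(S_n-z)-\phi\Big(\frac{z-\mathbb ES_n}{\sqrt n}\Big)\int h\Big|\to0.$$

*Proof.* The characteristic functions $\chi_n$ of $\xi_n$ converge locally uniformly to a function whose modulus is below one away from zero. The covariances converge to a positive definite matrix. Hence on each fixed ball, $|\chi_n(\tau)|\le e^{-c\|\tau\|^2}$ for large $n$.

Fourier inversion, rescaling by $\sqrt n$ and dominated convergence now prove the claim for integrable functions with compactly supported Fourier transform. A continuous compactly supported $h$ lies between two such functions whose integrals are arbitrarily close. ∎

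We use the lemma with $\xi=\operatorname{sign}(y^\top b^\circ)\,a$.

*Proof of Theorem 3.* Let $\mathcal E_j$ be the event that the minimizer $\hat b$ is unique up to sign, fits exactly $j$ points, and is sharp if $j=k$. By Lemma 7, the $p_j$ sum to one. In view of Proposition 2, it suffices to prove $\liminf\mathbb P(\mathcal E_j)\ge p_j$ for each $j$.

Fix $x\in\mathbb R^k$, put $\theta=x/\sqrt L$, and define

$$t_i=Ly_i^\top\psi(\theta),\qquad d(u)=L\big(\psi(\theta+u/L)-\psi(\theta)\big),$$

$$\bar g=\frac1L\sum_i\operatorname{sign}(t_i)y_i,\qquad w_L=-L\,D\psi(\theta)^\top\bar g.$$

We have the exact identity

$$L\big[f(\psi(\theta+u/L))-f(\psi(\theta))\big]=Z_L(u)-w_L^\top u, \tag{13}$$

where

$$Z_L(u):=L\langle\bar g,\,d(u)-D\psi(\theta)u\rangle+\sum_i\rho\big(t_i,y_i^\top d(u)\big).$$

**Step 1: localization.** Fix $w_0>0$. Let $\mathcal F_R$ be the event that some minimizer of (1) is not of the form $\pm\psi(\theta+u/L)$ with $\|u\|<R$. We claim that for all large $R$,

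$$\limsup_L\ L^{k/2}\,\mathbb P\big(\mathcal F_R,\ \|w_L\|<w_0\big)\le C(w_0)/\sqrt R. \tag{14}$$

By Lemma 9 there are $c,\delta>0$ such that $\mathbb EZ_L(u)\ge2c\|u\|^2$ for $\|u\|\le\delta L$ and large $L$. By item 1 and Hoeffding's inequality on a fixed finite net of $\mathcal M$, all minimizers have the stated form with $\|u\|\le\delta L$, except with exponentially small probability.

Split the sample into two halves. The contribution of either half to $Z_L$ satisfies (8) for $1\le R\le\delta L$, for two reasons.

- Its first part has expected maximal deviation at most $C\sqrt L\cdot R^2/L\le CR^{3/2}$.
- Its $\rho$ terms involve only points with $|t_i|\le2R$. By (12) there are $O(R)$ of these on average, so the contraction argument applies with $\|d(u)\|\le2R$.

Each half therefore satisfies (9) on $R\le\|u\|\le\delta L$.

Suppose $R>w_0/c$ and $\|w_L\|<w_0$. A minimizer in this range must have $Z_L(u)\le w_L^\top u<c\|u\|^2$. Then one half deviates from its mean by more than $c\|u\|^2/2$, which has probability $O(R^{-1/2})$. Conditionally on that half, Lemma 10 for the other half bounds the probability of $\|w_L\|<w_0$ by $C(w_0)L^{-k/2}$. This proves (14).

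**Step 2: the local problem.** Let $\mathcal P_L=\{(t_i,y_i):|t_i|\le2R\}$. No other data point can be fitted, or have a nonzero $\rho$ term, on $\|u\|\le R$. So on this ball, (13) is determined by $(\mathcal P_L,w_L,\bar g)$.

By item 2 with $\varepsilon=1/L$, $\mathcal P_L$ converges in law to $\mathcal P^R:=\mathcal P\cap\{|t|\le2R\}$. Condition on $\mathcal P_L$, and suppose it has $n$ points. The other $L-n$ points are independent, with a common law within $O(1/L)$ of the original in total variation. By Lemma 9, the conditional mean of $w_L$ is

$$-L\nabla G(\theta)+O(1)=-\sqrt L\,(Hx+o(1)).$$

Also, $\bar g$ lies in any fixed neighborhood of $g^\circ$ except with exponentially small probability. Lemma 10 now gives weak convergence of finite measures,

$$L^{k/2}\operatorname{Law}(\mathcal P_L,w_L,\bar g)\ \to\ \phi(Hx)\,\operatorname{Law}(\mathcal P^R)\otimes dw\otimes\delta_{g^\circ}, \tag{15}$$

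on the set where there are $n$ points and $\|w\|<w_0$, for each $n$.

Let $B$ be the open unit ball. Call a limiting configuration *good* if no point has $t=0$ and if $Z(u)-w^\top u$, restricted to $\|u\|\le R$, has a regular minimizer in $B$ with $j$ active points. Up to a null set, every $(\mathcal P,w)$ with $u(w)\in B$ and $J(w)=j$ gives a good configuration.

On $\|u\|\le R$ we have, in $C^2$,

$$d(u)\to D\psi(0)u,\qquad L\big(d(u)-D\psi(\theta)u\big)\to\tfrac12D^2\psi(0)[u,u].$$

Thus Lemma 8 applies along any sequence of configurations converging to a good one. Outside $\mathcal F_R$, the minimizer it produces is the global one. Its local sharpness extends to $\mathcal M$ by uniqueness and compactness.

Apply Skorokhod representation and Fatou's lemma to (15), sum over $n$, and subtract (14). Let $R\to\infty$ and then $w_0\to\infty$. By Lemma 7,

$$\liminf_L\ L^{k/2}\,\mathbb P\big(\mathcal E_j,\ \hat b\in\pm\psi(x/\sqrt L+B/L)\big)\ge\phi(Hx)\operatorname{vol}(B)\,m_j(Q). \tag{16}$$

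**Step 3: integration over the location.** For a fixed sample, the set of $x$ for which the event in (16) occurs has volume at most $L^{-k/2}\operatorname{vol}(B)$. Integrating over $x$ and applying Fatou's lemma gives

$$\liminf_L\mathbb P(\mathcal E_j)\ge m_j(Q)\int\phi(Hx)\,dx=\frac{m_j(Q)}{\det H}=p_j.\qquad∎$$

### B.4 Proof of the Support and Comparison Bounds

*Proof of Theorem 4.* **(a)** The integrand in (4) vanishes outside the stated set. It remains to show that $\gamma_Q(A)>0$ on that set.

Choose $T$ with $Q+2TA^\top A\succ0$. Since $\frac12\|Au\|_1\ge T\|Au\|^2$ near zero, we have $\frac12u^\top Qu+\frac12\|Au\|_1\ge0$ on some ball $\|u\|\le\delta$. So the event defining $\gamma_Q(A)$ holds whenever $\|s\|_\infty\le\frac12$ and $Z\ge0$ outside this ball.

By Lemma 6, the event $\{Z\ge0\text{ on }\|u\|\ge R\}$ has positive probability for large $R$.

The event $\{Z\ge0\text{ on }\delta\le\|u\|\le R\}$ also has positive probability. To see this, superpose $n$ independent copies of $\mathcal P$. Since $\rho\ge0$, the resulting function (3) dominates the average of $n$ independent copies of $Z$. This average converges uniformly on the annulus to $\frac12u^\top Hu>0$. So the event has positive probability under the superposition for large $n$. On $|t|\le R$, the law of the superposition is absolutely continuous with respect to that of $\mathcal P$, which proves the claim.

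Both events are preserved by adding points to $\mathcal P$. Such events are positively correlated by the Harris inequality (Last & Penrose, 2017, Theorem 20.4). Hence $\gamma_Q(A)>0$.

For a positive continuous density, $\operatorname{supp}\mu$ contains every unit tangent vector. So the stated set has positive measure exactly when $Q$ is positive definite on some subspace of dimension $k-j$.

**(b)** Write $Q=Q_+-Q_-$, where $H^{-1/2}Q_\pm H^{-1/2}$ are the positive and negative parts of $H^{-1/2}QH^{-1/2}$. For $\zeta>0$ put $Q(\zeta):=\zeta Q_+-Q_-$. Then $K+Q(\zeta)=H+(\zeta-1)Q_+$ is positive definite, because $q_i\le1$. Lemma 7 applied to $Q(\zeta)$ gives

$$\sum_jm_j(Q(\zeta))=\Psi(\zeta)\det H. \tag{17}$$

For $\zeta\ge1$ we have both $Q(\zeta)\succeq Q$ and $Q(\zeta)\succeq\zeta Q$. The first relation gives $\gamma_{Q(\zeta)}\ge\gamma_Q$. The second gives $\Delta_{Q(\zeta)}\ge\zeta^{k-j}\Delta_Q$ wherever $Q|_{\ker A}\succ0$. Hence

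$$m_j(Q(\zeta))\ge\zeta^{k-j}m_j(Q).$$

For $0<\zeta\le1$ both matrix relations reverse. Comparing the integrands wherever $Q(\zeta)|_{\ker A}\succ0$ gives $m_j(Q(\zeta))\le\zeta^{k-j}m_j(Q)$.

Summing over $j$ and using (17) proves the two inequalities. The bound on $p_k$ follows by letting $\zeta\downarrow0$. The bound on the mean follows by differentiating at $\zeta=1$.

**(c)** If $Q\succeq0$, then $Q(\zeta)=\zeta Q$ and $\gamma_{Q(\zeta)}\equiv1$, so every comparison above is an equality. If $Q\preceq0$, then $\Psi\equiv1$, and $J=k$ by (a). ∎
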